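\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\dproof}{\noindent Proof.\quad}
\newcommand{\fproof}{\hfill$\square$\bigskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\numberwithin{equation}{section}

\begin{document}

\title{Optimal control of SPDEs driven by the Brownian sheet:\\ regularity of the value function and selection of flat minima}
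\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the value function of a control problem for a hyperbolic SPDE driven by a Brownian sheet of intensity $\eps$. The control is adapted to the two-parameter filtration, takes values in a compact set and does not enter the diffusion coefficient. The data satisfy standard smoothness and boundedness conditions, but need not be convex in the state.

We first prove that uniformly elliptic noise makes the value function continuously differentiable in the initial state. Its gradient has modulus of continuity $C/(\eps\sqrt{\log\log(1/r)})$. Two is the critical number of parameters. In a smooth example with small $\eps$, a corner of the deterministic value function is rounded only at the scale $\exp(-\exp(\Theta(\eps^{-2})))$, and with three or more parameters it is not rounded at all.

Next we expand the value to order $\eps^2$. Here the system is control-affine and fully actuated at the initial state, the control cost is quadratic, and the deterministic optimal controls avoid the boundary of the control set. They need not be unique or nondegenerate. Controls that are optimal up to $o(\eps^2)$ concentrate on those that minimise an explicit sharpness functional.

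As an application, an additively controlled sheet with a terminal loss selects, as $\eps\to0$, the flattest global minima of the regularised loss. Flatness is measured by the dilogarithm of the Hessian.
\end{abstract}

\section{Introduction}

This paper asks what the noise does to an optimal control problem when the noise is a Brownian sheet.

We write $z=(t,x)$, $R_z=[0,t]\times[0,x]$, $Z=(1,1)$ and $R=R_Z$. Let $B$ be an $\R^d$-valued Brownian sheet on its canonical space $(\Omega,\cF,P)$, and let $\cF_z$ be the completed $\sigma$-field generated by $B$ on $R_z$. Stochastic integrals are those of Cairoli \& Walsh \cite{CW}.

Agram, \O ksendal, Proske \& Tymoshenko \cite{AOPT} studied hyperbolic SPDEs with $\cF_z$-adapted controls. They asked for the optimal control and the value function, and approached the problem through maximum principles. Without convexity, first-order conditions do not decide between competing strategies. With one parameter this is done by the Hamilton--Jacobi--Bellman (HJB) equation. In the plane the usual derivation of that equation breaks down, because the controls at two incomparable points each use noise that the other cannot see. The following examples show that the answers change as well.

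\begin{example}[A problem with two targets]\label{ex1}\rm
In this example only, $B$ is a real Brownian sheet with $N\ge1$ parameters, $R=[0,1]^N$ and $Z=(1,\dots,1)$. Let $g=-|\cdot|*\varphi$, where $\varphi$ is an even $C^\infty$ probability density supported in $[-2^{-N-1},2^{-N-1}]$. Put
\begin{equation}\label{two}
\Phi_\eps(y)=\inf_{u}E\Big[\tfrac12\int_Ru^2\,dz+g\Big(y+\int_Ru\,dz+\eps B(Z)\Big)\Big],
\end{equation}
where $u$ is adapted and $|u|\le2$. Without noise one steers either to the left or to the right, and $\Phi_0(y)=-\frac12-|y|$ has a corner. The scale on which noise rounds the corner is
\[
r_\eps=\inf\{y>0:\ \Phi_\eps(0)-\Phi_\eps(y)\ge y/2\}.
\]
For $N=1$ the Cole--Hopf formula gives $r_\eps\asymp\eps^2$. We shall prove that, for small $\eps$,
\begin{equation}\label{width}
\exp(-e^{C/\eps^2})\le r_\eps\le\exp(-e^{c/\eps^2})\quad\text{if }N=2,\qquad r_\eps=0\quad\text{if }N\ge3.
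\end{equation}
\end{example}

\begin{example}[A machine learning problem]\label{ex2}\rm
A two-parameter stochastic gradient descent with a controlled learning rate is proposed in \cite[Section 7.3]{AOPT}. It is suggested there, on heuristic grounds, that the second parameter favours flat minima, which are often desirable in learning \cite{HS}.

The simplest test of this idea is \eqref{two} in $\R^d$, with a smooth loss $g$ having bounded derivatives and with a large ball as control set. Without noise, the optimal terminal states are the global minimisers of the regularised loss
\begin{equation}\label{F}
F(\bar y)=g(\bar y)+\tfrac12|\bar y-y|^2 .
\end{equation}
For $N=1$, the logarithmic transformation \cite{FS} shows that the optimal terminal state has density proportional to $e^{-F/\eps^2}$. If there are finitely many global minimisers, all nondegenerate, then each keeps a positive mass as $\eps\to0$, however sharp it is \cite{Hw}. We shall prove that for $N=2$ all the mass goes to the flattest ones.
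\end{example}

One comparison lies behind both examples. The noise in $[0,\delta]^N$ has size $\eps\delta^{N/2}$, so this is what can be gained by letting it choose the strategy. The controls on a set of volume about $N\delta$ cannot observe the choice, which costs order $\delta$. As $\delta\to0$, the gain dominates for $N=1$ and the cost dominates for $N\ge3$. In the plane they have the same order in $\delta$.

\section{A general formulation}

Let $U\subset\R^m$ be compact, and let $\cA$ be the set of predictable $U$-valued processes. For $y\in\R^d$, $0\le\eps\le1$ and $u\in\cA$, the state is given by
\begin{equation}\label{state}
Y(z)=y+\int_{R_z}\alpha(Y(\zeta),u(\zeta))\,d\zeta+\eps\int_{R_z}\beta(Y(\zeta))\,B(d\zeta),\qquad z\in R.
\end{equation}
The cost and the performance functional are
\[
\cC(y,u)=\int_Rf(Y(\zeta),u(\zeta))\,d\zeta+g(Y(Z)),\qquad J_\eps(y,u)=E[\cC(y,u)].
\]
Any other rectangle $[0,T]\times[0,X]$ reduces to $R$ by scaling.

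\begin{problem}
Determine the regularity of the value function $\Phi_\eps(y)=\inf_{u\in\cA}J_\eps(y,u)$. Find its expansion, and the limits of nearly optimal controls, as $\eps\to0$.
\end{problem}

Let $\HH=L^2(R;\R^m)$, with norm $\|\cdot\|$, and let $\cU\subset\HH$ be the set of deterministic $U$-valued controls. For a given $y$, let $\cM\subset\cU$ be the set of optimal controls for $\eps=0$.

\medskip
\noindent\textbf{Assumptions.}
\begin{itemize}
\item[(A1)] $\alpha,\beta,f$ are bounded and continuous. The derivatives of $\alpha,\beta,f,g$ in the state variable, of orders $1$, $2$ and $3$, exist and are bounded and continuous.
\item[(A2)] $\beta\beta^{T}\ge\lambda_0\,\mathrm{Id}$ for some $\lambda_0>0$.
\item[(A3)] $U$ is convex, $\alpha(\cdot,u)=\alpha_0+\alpha_1u$ and $f(\cdot,u)=f_0+\frac12|u|^2$, with $\alpha_0,\alpha_1,f_0\in C_b^3$. At the initial state $y$ the matrix $\alpha_1(y)$ has rank $d$. Each $\bar u\in\cM$ takes its values in a compact subset of the interior of $U$.
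\end{itemize}
The last condition holds whenever $U$ contains a large enough ball about the origin; see Remark \ref{ball}.

\begin{theorem}[Differentiability]\label{T1}
Assume (A1) and (A2). Then $\Phi_\eps\in C^1(\R^d)$ for every $0<\eps\le1$, and
\begin{equation}\label{mod}
|\nabla\Phi_\eps(y)-\nabla\Phi_\eps(y')|\le\frac{C}{\eps\sqrt{\log\log(1/|y-y'|)}},\qquad 0<|y-y'|\le\tfrac13,
\end{equation}
where $C$ does not depend on $\eps$.
\end{theorem}

\begin{theorem}[Two parameters are critical]\label{T2}
Consider Example \ref{ex1} with $N\ge2$. There are $c,\eps_0>0$, depending only on $N$, such that for $0<\eps\le\eps_0$ the inequality
\[
\Phi_\eps(0)-\Phi_\eps(y)\ge\tfrac12|y|
\]
holds for all $|y|\ge\exp(-e^{c/\eps^2})$ if $N=2$, and for all $y$ if $N\ge3$. In particular, for $N\ge3$ the function $\Phi_\eps$ is not differentiable at $0$.
\end{theorem}

For the third result, put $H(y,u,p)=f(y,u)+p\cdot\alpha(y,u)$. To a deterministic control $u$, with noiseless state $Y$, we attach the solution of the adjoint equation
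\begin{equation}\label{adj}
p(z)=\nabla g(Y(Z))+\int_{[z,Z]}\nabla_yH(Y,u,p)\,d\zeta,\qquad [z,Z]=[t,1]\times[x,1].
\end{equation}
For $\bar u\in\cM$, with state $\bar Y$ and adjoint $\bar p$, the second variation is
\[
q_{\bar u}(v,w)=\int_R\nabla^2_{(y,u)}H(\bar Y,\bar u,\bar p)[(X,v),(X,v)]\,d\zeta+\nabla^2g(\bar Y(Z))[X(Z),X(Z)],
\]
where $X(z)=w(z)+\int_{R_z}\{\partial_y\alpha(\bar Y,\bar u)X+\alpha_1(\bar Y)v\}\,d\zeta$. Let $\HH_\zeta$ consist of the elements of $\HH$ that vanish outside $[\zeta,Z]$. Define symmetric matrices $\Lambda_{\bar u}(\zeta)$, $\zeta\in(0,1)^2$, and the \emph{sharpness} $\cS(\bar u)$ by
\begin{align}
k\cdot\Lambda_{\bar u}(\zeta)k&=\min_{v\in\HH_\zeta}q_{\bar u}(v,k\one_{[\zeta,Z]}),\qquad k\in\R^d,\label{Lam}\\
\cS(\bar u)&=\tfrac12\int_R\operatorname{tr}\big(\beta(\bar Y(\zeta))^T\Lambda_{\bar u}(\zeta)\beta(\bar Y(\zeta))\big)\,d\zeta.\nonumber
\end{align}
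Thus $\Lambda_{\bar u}(\zeta)$ gives the second-order cost of a disturbance at $\zeta$ when only the controls that observe it may react.

\begin{theorem}[Small noise and selection]\label{T3}
Fix $y$ and assume (A1) and (A3). Then $\cM$ is a nonempty compact subset of $\HH$, the function $\cS$ is finite and continuous on $\cM$, and
\begin{equation}\label{exp}
\Phi_\eps(y)=\Phi_0(y)+\eps^2\min_{\cM}\cS+o(\eps^2)\qquad\text{as }\eps\to0 .
\end{equation}
If $u_\eps\in\cA$ and $J_\eps(y,u_\eps)=\Phi_\eps(y)+o(\eps^2)$, then the distance in $\HH$ from $u_\eps$ to $\operatorname{argmin}_{\cM}\cS$ tends to $0$ in probability.
\end{theorem}

\begin{remark}\rm
Equations of the type \eqref{state} go back to Cairoli \cite{C}. The work \cite{AOPT} has been followed by papers on optimal stopping \cite{AOPT2} and on a Markov property with an infinite-dimensional state \cite{AOPT3}. We know of no earlier differentiability theorem or small noise expansion for nonconvex control problems with this filtration. Our proofs use neither the stochastic maximum principle nor the existence of an optimal control for $\eps>0$.

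With one parameter, smoothness of the value function comes from the parabolic HJB equation; see Fleming \& Soner \cite{FS}. Fleming \cite{Fl} expanded the value in regions where the deterministic optimiser is unique and nondegenerate. Elsewhere the error can be of order $\eps^2\log(1/\eps)$; see Cirant \& Goffi \cite{CG} and Chaintron \& Daudin \cite{CD}. Hence no expansion of the form \eqref{exp} holds in this generality with one parameter. The splitting of a linear-quadratic problem according to who observes each disturbance, which underlies \eqref{Lam}, is known in team theory; see Ho \& Chu \cite{HC} and Shah \& Parrilo \cite{SP}.

The comparison at the end of Section 1 is modelled on the argument of Imry \& Ma \cite{IM} for the random field Ising model. Theorems \ref{T1} and \ref{T2} are analogous to the results of Aizenman \& Wehr \cite{AW} in two dimensions and Imbrie \cite{Im} in three. A rate $1/\sqrt{\log\log}$ appears for that model in Chatterjee \cite{Ch}, although its correlation length is not doubly exponential \cite{DW}. We use none of these results.
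\end{remark}

The paper is arranged as follows.
\begin{itemize}
\item Section 3 collects the tools from stochastic calculus in the plane.
\item Section 4 proves Theorem \ref{T1}, using an approximate dynamic programming principle.
\item Section 5 proves Theorem \ref{T3}.
\item Section 6 returns to the two examples and proves Theorem \ref{T2}.
\end{itemize}

\section{Background}

The letters $c,C$ denote positive constants which may change from line to line. They do not depend on $\eps$, on the control, or on the scale $\delta$. We write $\|\cdot\|_2$ for the norm in $L^2(P)$.

\subsection{Conditioning and freezing}

For a Borel set $D\subset R$, let $B(D)=\int_DB(d\zeta)$. Let $\cF(D)$ be the $\sigma$-field generated by the noise in $D$, and put $E_D=E[\,\cdot\,|\cF(D)]$. Noises in disjoint sets are independent, so $E_DE_{D'}=E_{D\cap D'}$. Thus the $E_D$ are commuting orthogonal projections, and for Hilbert space valued $X$,
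\begin{equation}\label{proj}
\|(1-E_{D_1\cap\dots\cap D_k})X\|_2^2\le\sum_{i=1}^k\|(1-E_{D_i})X\|_2^2 .
\end{equation}

Let $X$ be a functional of the noise. To \emph{freeze} the noise in $D$ is to substitute a fixed realisation $\omega$ for it. The result $X^\omega$ is a functional that does not depend on the noise in $D$, and $E[X^\omega]=(E_DX)(\omega)$. We identify processes that agree $dz\otimes P$-a.e., so measurable adapted processes are predictable. If $u\in\cA$, then $u^\omega\in\cA$ for almost every $\omega$. All of this holds with any number of parameters.

\subsection{Basic estimates}

For square integrable predictable $\phi$ we have $E_{R_z}\int_R\phi\,dB=\int_{R_z}\phi\,dB$. Cairoli's maximal inequality (see \cite{CW}) and Burkholder's inequality give
\begin{equation}\label{BDG}
E\sup_{z\in R}\Big|\int_{R_z}\phi\,dB\Big|^k\le C\,E\Big(\int_R|\phi|^2d\zeta\Big)^{k/2},\qquad k=2,4.
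\end{equation}
By freezing, \eqref{BDG} also holds for integrands that vanish on a set $D$ and are adapted to $\cF(R_z\cup D)$.

Gronwall's lemma in the plane states that a bounded function $\psi\ge0$ with $\psi(z)\le a+\int_{R_z}k\psi\,d\zeta$, where $k\ge0$, satisfies $\psi\le a\exp\int_Rk\,d\zeta$.

Under (A1), equation \eqref{state} has a unique continuous solution \cite{C}. We linearise it in $y$ and apply \eqref{BDG} and Gronwall's lemma to the increment and to the remainder. This gives a random vector $\cC'(y,u)$ with
\begin{equation}\label{lin}
E|\cC'(y,u)|\le C,\qquad E|\cC(y+h,u)-\cC(y,u)-\cC'(y,u)\cdot h|\le C|h|^2 .
\end{equation}
In particular, $\Phi_\eps$ has a Lipschitz constant $L\ge1$ which does not depend on $\eps$.

\section{Differentiability of the value function}

In this section we assume (A1) and (A2), fix $0<\eps\le1$, and write $\Phi=\Phi_\eps$ and $J=J_\eps$. For $0<\delta<1$ put
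\[
Q=[0,\delta]^2,\qquad Q^+=(\delta,1]^2,\qquad \xi_y=\eps\beta(y)B(Q).
\]

\subsection{An approximate dynamic programming principle}

The first lemma says that the conditional cost of a nearly optimal control, given the noise in $Q$, is within $K\delta$ of $\Phi(y+\xi_y)$. This error exceeds the typical size of $\xi_y$. However, the remaining error is $o(\delta)$ in $L^1$, so the lemma is informative on the rare event that $\xi_y/\delta$ is large.

\begin{lemma}\label{DPP}
There is a constant $K\ge L$ such that, for all $y$, $\delta$ and $u\in\cA$,
\begin{align}
E\big(\Phi(y+\xi_y)-K\delta-E_Q\cC(y,u)\big)^+&\le C\delta^{3/2},\label{dp1}\\
E\big(E_Q\cC(y,u)-\Phi(y+\xi_y)-K\delta\big)^+&\le C\delta^{3/2}+J(y,u)-\Phi(y).\label{dp2}
\end{align}
\end{lemma}

\dproof
Let $J^Q$ be the performance functional with $\beta$ replaced by $\one_{R\setminus Q}\beta$. Since $|Q|^{1/2}=\delta$ and $|R\setminus Q^+|\le2\delta$, the It\^o isometry and Gronwall's lemma give
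\begin{equation}\label{JQ}
\begin{split}
&|J^Q(y,u)-J(y,u)|\le C\delta,\\
&|J^Q(y,u)-J^Q(y',u')|\le C(|y-y'|+\delta)\quad\text{if }u=u'\text{ on }Q^+ .
\end{split}
\end{equation}
Freeze the noise in $Q$ and put $\Psi_u(\omega)=J^Q(y+\xi_y(\omega),u^\omega)$. We claim that
\begin{equation}\label{Psi}
E|E_Q\cC(y,u)-\Psi_u|\le C\delta^{3/2}.
\end{equation}
Indeed, $\Psi_u$ is the conditional expectation, given $\cF(Q)$, of the cost along the solution of
\[
Y'(z)=y+\xi_y+\int_{R_z}\alpha(Y',u)\,d\zeta+\eps\int_{R_z\setminus Q}\beta(Y')\,dB .
\]
Write $Y-Y'=w+X$, with $w(z)=\eps\int_{R_z\cap Q}\beta(Y)\,dB-\xi_y$. We have $E|w(z)|^2\le C\delta^2$ everywhere. On $Q^+$ we have $w=\eps\int_Q(\beta(Y)-\beta(y))\,dB$, and $E|Y-y|^2\le C\delta^2$ on $Q$. So $E|w|^2\le C\delta^4$ on $Q^+$, and
\[
\int_RE|w|^2dz+E|w(Z)|^2\le C\delta^3 .
\]
Moreover $E|X(z)|^2\le C\int_{R_z}E(|w|^2+|X|^2)\,d\zeta$, whence $E|X(z)|^2\le C\delta^3$. As $f$ and $g$ are Lipschitz in the state, \eqref{Psi} follows.

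By \eqref{JQ}, $\Psi_u\ge\Phi(y+\xi_y)-C\delta$. Together with \eqref{Psi} this proves \eqref{dp1}.

For each $y'\in\delta\mathbb Z^d$ choose $v_{y'}\in\cA$ with $J^Q(y',v_{y'})\le\Phi(y')+C\delta$. Since $J^Q(y',v)$ is the average of $J^Q(y',v^\omega)$, we may assume that $v_{y'}$ does not depend on the noise in $Q$. Given $A\in\cF(Q)$, define $\hat u=v_{y'}$ on $Q^+\times A$, where $y'$ is the lattice point nearest to $y+\xi_y$, and $\hat u=u$ elsewhere. This control is admissible, because $\cF(Q)\subset\cF_z$ for $z\in Q^+$.

Off $A$ we have $\Psi_{\hat u}=\Psi_u$. On $A$, \eqref{JQ} gives $\Psi_{\hat u}\le\Phi(y+\xi_y)+K\delta$, for a constant $K$ that does not depend on $A$. We choose $A=\{\Psi_u>\Phi(y+\xi_y)+K\delta\}$ and apply \eqref{Psi} to $u$ and $\hat u$:
\[
\Phi(y)\le J(y,\hat u)\le J(y,u)-E\big(\Psi_u-\Phi(y+\xi_y)-K\delta\big)^++C\delta^{3/2}.
\]
One more use of \eqref{Psi} gives \eqref{dp2}.
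\fproof

For a unit vector $\nu$ and $h>0$, put $D_h\Phi(y)=(\Phi(y+h\nu)-\Phi(y))/h$.

\begin{lemma}[A mean value inequality]\label{MV}
If $\Phi$ is differentiable at $y$ and $\delta\le h_1\le h_2\le1$, then
\[
\partial_\nu\Phi(y)\ge E\Big[\max_{i=1,2}\Big(D_{h_i}\Phi(y+\xi_y)-\frac{2K\delta}{h_i}\Big)\Big]-C(\sqrt\delta+h_2).
\]
\end{lemma}

\dproof
Let $J(y,u_\eta)\le\Phi(y)+\eta$. By \eqref{lin},
\[
\Phi(y+k)-\Phi(y)\le E[\cC'(y,u_\eta)]\cdot k+C|k|^2+\eta\qquad\text{for all }k\in\R^d .
\]
Hence every limit point of $E[\cC'(y,u_\eta)]$ as $\eta\to0$ equals $\nabla\Phi(y)$.

Apply \eqref{dp1} at $y+h\nu$ and \eqref{dp2} at $y$, both with the control $u_\eta$. Using \eqref{lin} and $E|\xi_{y+h\nu}-\xi_y|\le Ch\delta$, we get
\[
E_Q\cC'(y,u_\eta)\cdot\nu\ge D_h\Phi(y+\xi_y)-2K\delta/h-\rho_h,
\]
where $\rho_h\ge0$ and $E\rho_h\le C(\delta^{3/2}/h+h+\delta)+\eta/h$. Take the maximum over $h=h_1,h_2$, take expectations and let $\eta\to0$.
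\fproof

\subsection{Decay of the oscillation}

We now use a dichotomy of the kind familiar from Krylov \& Safonov \cite{KS}. Fix $0<\Delta\le2L$ and put
\[
\theta=\exp\big(-C_1/(\eps\Delta)^2\big),
\]
where $C_1$ is a large constant. Since $\theta\le\Delta^2/C_1\le2L\Delta/C_1$, both $\theta$ and $\theta/\Delta$ are as small as we wish, uniformly in $\eps$ and $\Delta$.

\begin{lemma}\label{osc}
Let $r\le\theta^3$. Suppose that the essential oscillation $\Delta'$ of $\partial_\nu\Phi$ on the ball $\mathbb B(y_0,r)$ is at least $\Delta$. Then its essential oscillation on $\mathbb B(y_0,\theta^3r)$ is at most $\Delta'-\theta^2$.
\end{lemma}

\dproof
Put $\delta=\theta^3r$, $h_1=8K\delta/\Delta$ and $h_2=r/3$. Then $\delta\le h_1\le h_2$. Let $\mu$ be the essential infimum of $\partial_\nu\Phi$ on $\mathbb B(y_0,r)$.

One of the inequalities $D_{h_1}\Phi\ge\mu+\Delta'/2$ and $D_{h_1}\Phi\le\mu+\Delta'/2$ holds on at least half of $\mathbb B(y_0,h_1)$. Replacing $\nu$ by $-\nu$ and translating the set by $h_1\nu$ turns the second case into the first. So we may assume that $D_{h_1}\Phi\ge\mu+\Delta/2$ on a set $G\subset\mathbb B(y_0,2h_1)$ with $|G|\ge ch_1^d$.

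Let $y\in\mathbb B(y_0,\delta)$ be a point of differentiability. The vector $\xi_y$ is centred Gaussian with covariance comparable to $\eps^2\delta^2\mathrm{Id}$. Therefore, if $C_1$ is large,
\[
P(y+\xi_y\in G)\ge c\Big(\frac{h_1}{\eps\delta}\Big)^d\exp\Big(-\frac{Ch_1^2}{\eps^2\delta^2}\Big)\ge\theta .
\]
On this event the term $i=1$ in Lemma \ref{MV} is at least $\mu+\Delta/4$.

Off this event we use the term $i=2$. It is at least $\mu-6K\theta^3$ if $|\xi_y|<r/3$, because the relevant segment then lies in $\mathbb B(y_0,r)$. It is always at least $\mu-2L-6K\theta^3$, and $P(|\xi_y|\ge r/3)\le C\theta^3$. Since also $\sqrt\delta+h_2\le2\theta^3$, we obtain
\[
\partial_\nu\Phi(y)\ge\mu+\theta\Delta/4-C\theta^3\ge\mu+\theta^2 .
\]
The upper bound $\mu+\Delta'$ still holds a.e.\ on the smaller ball.
\fproof

\noindent Proof of Theorem \ref{T1}.\quad
The oscillation on $\mathbb B(y_0,\theta^3)$ is at most $2L$. After at most $2L\theta^{-2}$ applications of Lemma \ref{osc} it is below $\Delta$. The radius is then at least
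\[
\theta^{3+6L\theta^{-2}}\ge\exp(-\theta^{-3})=\exp\big(-e^{3C_1/(\eps\Delta)^2}\big).
\]
This holds for all $y_0$, $\nu$ and $\Delta$. So the weak gradient of $\Phi$ has a uniformly continuous version, and $\Phi\in C^1$. To obtain \eqref{mod}, choose $\Delta$ with $3C_1/(\eps\Delta)^2=\log\log(1/|y-y'|)$. If this $\Delta$ exceeds $2L$, the bound is trivial.
\fproof

\section{The small noise limit}

In this section $y$ is fixed, and we assume (A1) and (A3).

\subsection{The deterministic problem}

For $u\in\HH$ and $w\in C(R;\R^d)$, let $I(u,w)$ be the cost along the solution of
\[
Y(z)=y+w(z)+\int_{R_z}\alpha(Y,u)\,d\zeta .
\]
Differentiate this equation and use Gronwall's lemma with the weight $C(1+|u|)$. This shows that $I$ is $C^2$, and that its first two derivatives are bounded and Lipschitz as long as $u$ stays in a bounded set. We write $I_w(u)$, $I_{uw}(u)$ and $I_{ww}(u)$ for partial derivatives at $(u,0)$, and put
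\[
\cE(u)=I(u,0)-\Phi_0(y).
\]
Thus $\inf_{\cU}\cE=0$. If $X(z)=\int_{R_z}(\partial_y\alpha\,X+k)\,d\zeta$, then \eqref{adj} and Fubini's theorem give
\[
\nabla g(Y(Z))\cdot X(Z)+\int_R\nabla f_0(Y)\cdot X\,d\zeta=\int_Rp\cdot k\,d\zeta .
\]
Applying this to the first and second variations of $Y$, we find
\begin{equation}\label{grad}
\nabla\cE(u)=u+\alpha_1(Y)^Tp,\qquad D^2I(\bar u,0)=q_{\bar u}.
\end{equation}

\begin{lemma}\label{cpt}
The set $\cM$ is nonempty and compact, and $\nabla\cE=0$ on $\cM$. For $u\in\cU$ we have $\|\nabla\cE(u)\|^2\le C\cE(u)$, and $\operatorname{dist}(u,\cM)\to0$ as $\cE(u)\to0$.
\end{lemma}

\dproof
The set $\cU$ is weakly compact. Since $\alpha$ is affine in $u$, the Arzel\`a--Ascoli theorem shows that weak convergence in $\cU$ implies uniform convergence of the states. So $\cE(u)-\frac12\|u\|^2$ is weakly continuous on $\cU$. A minimising sequence therefore has a subsequence that converges weakly to a minimiser with convergence of the norms, and hence strongly. This proves that $\cM$ is nonempty and compact, as well as the last assertion.

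By (A3), $\bar u\in\cM$ can be perturbed in every bounded direction. Hence $\nabla\cE(\bar u)=0$ and $q_{\bar u}(\cdot,0)\ge0$.

The map $u\mapsto u-\nabla\cE(u)=-\alpha_1(Y)^Tp$ is continuous from $\cU$ to $C(R;\R^m)$, and it is the identity on $\cM$. By compactness and (A3), it sends a neighbourhood of $\cM$ in $\cU$ into $\cU$. For $u$ in this neighbourhood and $0\le\tau\le1$, convexity of $U$ gives
\[
0\le\cE(u-\tau\nabla\cE(u))\le\cE(u)-(\tau-C\tau^2)\|\nabla\cE(u)\|^2 ,
\]
and we take $\tau$ small. Outside the neighbourhood, $\cE\ge c$ and $\nabla\cE$ is bounded.
\fproof

\begin{remark}\label{ball}\rm
The first paragraph of this proof does not use the last condition in (A3). If $0\in U$, comparison with $u=0$ bounds $\|\bar u\|$, for $\bar u\in\cM$, independently of $U$. By Gronwall's lemma the same is true of $\sup|\alpha_1(\bar Y)^T\bar p|$. By \eqref{grad}, $\bar u$ is the pointwise projection of $-\alpha_1(\bar Y)^T\bar p$ onto $U$. So that condition holds if $U$ contains a large enough ball about the origin.
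\end{remark}

The next lemma says that two good controls which agree near an axis must be close everywhere.

\begin{lemma}[Unique continuation from a strip]\label{UC}
Let $0<\delta\le1$. If $u,u'\in\cU$ agree on $[0,\delta]\times[0,1]$, or on $[0,1]\times[0,\delta]$, then
\[
\delta\|u-u'\|^2\le C\big(\cE(u)+\cE(u')\big).
\]
\end{lemma}

\dproof
By symmetry we consider the first strip, and it suffices to treat small $\delta$. Let $\tilde u,\tilde Y,\tilde p$ be the differences of the controls, the states and the adjoints, and let $r=\nabla\cE(u)-\nabla\cE(u')$. The adjoints are uniformly bounded, so \eqref{grad} gives
\begin{equation}\label{ut}
|\tilde u|\le|r|+C(|\tilde Y|+|\tilde p|).
\end{equation}
On the strip we have $\tilde Y=0$, $r=\alpha_1(Y)^T\tilde p$ and $|Y-y|\le C\delta$. The rank condition therefore gives $|\tilde p|\le C|r|$ there. Put $\psi(t)=\int_0^1(|\tilde Y|^2+|\tilde p|^2)(t,x)\,dx$. Then $\psi(s)\le C\|r\|^2/\delta$ for some $s\le\delta$.

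For $t\ge s$, the state equation, \eqref{adj} and \eqref{ut} show that
\[
|\tilde Y(t,x)|+|\tilde p(t,x)-\tilde p(s,x)|\le C\int_{[s,t]\times[0,1]}(|r|+|\tilde Y|+|\tilde p|)\,d\zeta .
\]
Hence $\psi(t)\le C\big(\psi(s)+\|r\|^2+\int_s^t\psi\big)$, and so $\psi\le C\|r\|^2/\delta$ on $[s,1]$. As $\tilde u=0$ for $t\le s$, \eqref{ut} yields $\|\tilde u\|^2\le C\|r\|^2/\delta$. Now apply Lemma \ref{cpt}.
\fproof

Let $\bar u\in\cM$, and let $v\in\HH_\zeta$ be bounded. Apply the lemma to $\bar u$ and $\bar u+\tau v$, and let $\tau\to0$. By density,
\[
q_{\bar u}(v,0)\ge c|\zeta|\,\|v\|^2\qquad\text{for all }v\in\HH_\zeta .
\]
The form $q_{\bar u}$ is bounded on the Hilbert space $\HH\times L^2(dz+\delta_Z;\R^d)$, where $\delta_Z$ is the unit mass at $Z$, and it depends continuously on $\bar u\in\cM$. So the minimum in \eqref{Lam} is attained at a unique point $v_\zeta k$. This point is linear in $k$ and continuous in $(\bar u,\zeta)$, and
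\begin{equation}\label{IR}
\|v_\zeta\|+|\Lambda_{\bar u}(\zeta)|\le C/|\zeta| .
\end{equation}
Since $1/|\zeta|$ is integrable on $R$, the function $\cS$ is finite and continuous on $\cM$.

\subsection{Two stochastic estimates}

Let $u\in\cA$ have state $Y$. Put $W^D(z)=\int_{R_z\cap D}\beta(Y)\,dB$, $W=W^R$ and $\bar\cE=E[\cE(u)]$. By \eqref{BDG}, $E\|W^D\|_\infty^4\le C|D|^2$. Since $\cC(y,u)=I(u,\eps W)$, we have
\begin{equation}\label{Tay}
J_\eps(y,u)-\Phi_0(y)=\bar\cE+\eps E[I_w(u)W]+\tfrac12\eps^2E[I_{ww}(u)(W,W)]+O(\eps^3).
\end{equation}
The next lemma limits what can be gained from the noise in $Q_\delta=[0,\delta]^2$.

\begin{lemma}\label{corner}
For $0<\delta\le1$,
\[
E\|u-E_{Q_\delta}u\|^2\le C\bar\cE/\delta,\qquad |E[I_w(u)W^{Q_\delta}]|\le C\sqrt{\delta\bar\cE}.
\]
\end{lemma}

\dproof
Let $S$ be either strip of Lemma \ref{UC}. Let $u'$ be obtained from $u$ by resampling the noise outside $S$. By adaptedness, $u=u'$ on $S$. Hence
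\[
E\|u-E_Su\|^2=\tfrac12E\|u-u'\|^2\le C\bar\cE/\delta .
\]
The two strips intersect in $Q_\delta$, so \eqref{proj} gives the first bound.

For $D=Q_{2s}\setminus Q_s$ we have $E_{Q_s}W^D=0$. Therefore
\[
|E[I_w(u)W^D]|=\big|E\big[(I_w(u)-I_w(E_{Q_s}u))W^D\big]\big|\le C\sqrt{\bar\cE/s}\cdot s .
\]
Sum this over $s=2^{-j}\delta$, $j\ge1$.
\fproof

With one parameter the last factor $s$ would be $\sqrt s$, and the sum would diverge.

\begin{lemma}[The linear-quadratic problem]\label{LQ}
Let $\bar u\in\cM$ and $0<\delta<1$, and put
\[
\bar W(z)=\int_{R_z\setminus Q_\delta}\beta(\bar Y)\,dB,\qquad v^*=\int_{R\setminus Q_\delta}v_\zeta\beta(\bar Y(\zeta))\,B(d\zeta).
\]
Then $v^*$ is adapted, $E\|v^*\|^2\le C\log(2/\delta)$, and $|\frac12E[q_{\bar u}(v^*,\bar W)]-\cS(\bar u)|\le C\delta$. Moreover,
\begin{equation}\label{cvx}
q_{\bar u}(v,\bar W)\ge q_{\bar u}(v^*,\bar W)+\langle\Xi,v-v^*\rangle\qquad\text{for all }v\in\HH .
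\end{equation}
Here $\Xi$ is an $\HH$-valued Gaussian variable whose moments are bounded uniformly in $\bar u$ for fixed $\delta$, and $E\langle\Xi,v\rangle=0$ for every square integrable adapted $v$.
\end{lemma}

\dproof
The pair $(v^*,\bar W)$ is the Wiener integral over $R\setminus Q_\delta$ of $(v_\zeta,\one_{[\zeta,Z]})\beta(\bar Y(\zeta))$. The two estimates follow from the It\^o isometry, \eqref{Lam} and \eqref{IR}. Since $v_\zeta$ vanishes outside $[\zeta,Z]$, the variable $v^*(z)$ involves only the noise in $R_z$.

Let $\Xi$ be the gradient of the convex function $q_{\bar u}(\cdot,\bar W)$ at $v^*$, so that \eqref{cvx} holds. By linearity $\Xi$ is the Wiener integral of $\Xi_\zeta\beta(\bar Y(\zeta))$, where $\Xi_\zeta k$ is the gradient of $q_{\bar u}(\cdot,k\one_{[\zeta,Z]})$ at $v_\zeta k$. By minimality, $\Xi_\zeta$ vanishes on $[\zeta,Z]$. So $\Xi(z)$ is centred and involves only the noise outside $R_z$.
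\fproof

\subsection{Proof of Theorem \ref{T3}}

\emph{The upper bound.}
Fix $\bar u\in\cM$, $\delta$, and a bounded predictable process $v$. For small $\eps$ the control $u=\bar u+\eps v$ is admissible. We have $\nabla\cE(\bar u)=0$, $EW=0$ and $E\|W-\bar W\|^2_\infty\le C\delta^2+o(1)$. Expanding $I$ at $(\bar u,0)$ gives
\[
\limsup_{\eps\to0}\eps^{-2}(\Phi_\eps(y)-\Phi_0(y))\le\tfrac12E[q_{\bar u}(v,\bar W)]+C\delta\big(1+(E\|v\|^2)^{1/2}\big).
\]
Let $v\to v^*$ and then $\delta\to0$. By Lemma \ref{LQ}, the upper limit is at most $\cS(\bar u)$.

\medskip
\emph{The lower bound.}
Let $u=u_\eps$ satisfy $J_\eps(y,u)=\Phi_\eps(y)+o(\eps^2)$. By the upper bound, \eqref{Tay} and Lemma \ref{corner} with $\delta=1$, we have $\bar\cE-C\eps\sqrt{\bar\cE}\le C\eps^2$. Hence
\begin{equation}\label{apri}
\bar\cE\le C\eps^2 .
\end{equation}
Fix $\delta$ and write $Q=Q_\delta$. Terms $o(\cdot)$ refer to $\eps\to0$ with $\delta$ fixed. Let $\rho:\HH\to\cM$ be a Borel choice of a nearest point, and put
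\[
u_Q=E_Qu,\qquad \bar u=\rho(u_Q),\qquad v=(u-u_Q)/\eps .
\]
Then $u_Q\in\cU$ by convexity. The process $v$ is adapted, $E_Qv=0$, and $E\|v\|^2\le C/\delta$ by Lemma \ref{corner}.

Lemma \ref{cpt} gives $\cE(u_Q)\le C(\cE(u)+\|u-u_Q\|^2)$, so $E[\cE(u_Q)]\le C\eps^2/\delta$. It follows that the bounded variables $\|u-\bar u\|$ and $\|u_Q-\bar u\|$ tend to $0$ in probability. As $\bar u$ is $\cF(Q)$-measurable, we may apply Lemma \ref{LQ} with the noise in $Q$ frozen. With its notation, \eqref{BDG} gives
\[
E\|W^{R\setminus Q}-\bar W\|_\infty^2\le CE\|Y-\bar Y\|_\infty^2\to0 .
\]

We do not know that $\|v\|^2$ is uniformly integrable, so we truncate. Let
\[
\Omega_\eps=\{\cE(u_Q)\le\eps^{3/2},\ \|v\|\le\eps^{-1/2}\},\qquad\hat v=v\one_{\Omega_\eps}.
\]
Then $P(\Omega_\eps)\to1$. We estimate the three terms of \eqref{Tay} in turn.

On $\Omega_\eps$, both $u$ and $u_Q$ lie within a deterministic distance $o(1)$ of $\bar u$. Expanding $\cE$ at $u_Q$ on this event, and using $\cE\ge0$ on $\cU$, we get
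\[
\bar\cE\ge\eps E\langle\nabla\cE(u_Q),\hat v\rangle+\tfrac12\eps^2E[q_{\bar u}(\hat v,0)]-o(\eps^2).
\]
The linear term is $o(\eps^2)$. Indeed, by $E_Qv=0$ and Lemma \ref{cpt},
\begin{align*}
|E\langle\nabla\cE(u_Q),\hat v\rangle|&=\big|E\big[\langle\nabla\cE(u_Q),v\rangle;\ \cE(u_Q)\le\eps^{3/2},\ \|v\|>\eps^{-1/2}\big]\big|\\
&\le C\eps^{3/4}\eps^{1/2}E\|v\|^2 .
\end{align*}

For the second term we use Lemma \ref{corner}, \eqref{apri} and $E_QW^{R\setminus Q}=0$:
\begin{align*}
E[I_w(u)W]&\ge E\big[(I_w(u)-I_w(u_Q))W^{R\setminus Q}\big]-C\eps\sqrt\delta\\
&=\eps E[I_{uw}(\bar u)(\hat v,\bar W)]-C\eps\sqrt\delta+o(\eps).
\end{align*}
To justify the last equality, note that the error is at most $C\eps$ times
\[
E\Big[\|v\|\Big\{(\|u-\bar u\|+\|u_Q-\bar u\|+\one_{\Omega_\eps^c})\|W^{R\setminus Q}\|_\infty+\|W^{R\setminus Q}-\bar W\|_\infty\Big\}\Big],
\]
and that the expression in braces tends to $0$ in $L^2(P)$.

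For the third term, the same convergences and $E\|W^Q\|_\infty^2\le C\delta^2$ give
\[
E[I_{ww}(u)(W,W)]\ge E[I_{ww}(\bar u)(\bar W,\bar W)]-C\delta-o(1).
\]

Adding the three estimates, we find
\[
\eps^{-2}(J_\eps(y,u)-\Phi_0(y))\ge\tfrac12E[q_{\bar u}(\hat v,\bar W)]-C\sqrt\delta-o(1).
\]
Although $\hat v$ need not be adapted, $E\langle\Xi,\hat v-v^*\rangle=-E[\langle\Xi,v\rangle;\Omega_\eps^c]\to0$. So, by Lemma \ref{LQ}, the right side is at least $E[\cS(\bar u)]-C\sqrt\delta-o(1)$. Since $\cS$ is uniformly continuous and $\|\bar u-\rho(u)\|\to0$ in probability, we may replace $\bar u$ by $\rho(u)$, which does not depend on $\delta$. Letting $\delta\to0$, we obtain
\[
\liminf_{\eps\to0}\Big(\eps^{-2}(\Phi_\eps(y)-\Phi_0(y))-E[\cS(\rho(u_\eps))]\Big)\ge0 .
\]
With the upper bound, this proves \eqref{exp} and shows that $\cS(\rho(u_\eps))\to\min_\cM\cS$ in $L^1$. Since $\|u_\eps-\rho(u_\eps)\|\to0$ in probability and $\cM$ is compact, the last assertion of the theorem follows.
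\fproof

\section{Applications}

\subsection{Return to the problem with two targets}

We now prove Theorem \ref{T2}. Here $N\ge2$, $R=[0,1]^N$, $R_z=\prod_i[0,z_i]$, and constants depend only on $N$.

Adjoin an independent random variable $\chi$ with density $\varphi$. It is not observed, so it is not included in any $\cF(D)$. Then $g(y)=-E|y+\chi|$, and \eqref{two} becomes
\[
\Phi_\eps(y)=\inf_{\eta}\inf_uE\Big[\tfrac12\int_Ru^2dz-\eta\Big(y+\int_Ru\,dz+\eps B(R)+\chi\Big)\Big],
\]
where $\eta=1-2\cdot\one_A$ and $A$ runs through all events. The inner infimum is attained at $u(z)=E_{R_z}\eta$. Put $V_z(A)=P(A)-\|E_{R_z}\one_A\|_2^2$. We get
\begin{equation}\label{cut}
\begin{split}
\Phi_\eps(y)&=-\tfrac12-y+2\inf_A\{\cH(A)+yP(A)\},\\
\cH(A)&=\int_RV_z(A)\,dz+E[\one_A(\chi+\eps B(R))].
\end{split}
\end{equation}
Our task is to find events of small probability that minimise $\cH$ to very high accuracy. We construct them by adding one dyadic scale at a time. For $n\ge0$ let
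\begin{gather*}
\delta_n=2^{-n},\qquad Q_n=[0,\delta_n]^N,\qquad\Gamma_n=[\delta_{n+1},1]^N,\\
\cH_n(A)=\int_{\Gamma_n}V_z(A)\,dz+E[\one_A(\chi+\eps B(R\setminus Q_n))].
\end{gather*}
Then $|\cH-\cH_n|\le C\delta_n$. If we freeze the noise in a set $D$, Fubini's theorem gives
\begin{equation}\label{freeze}
\begin{split}
\int\cH_n(A^\omega)P(d\omega)=\cH_n(A)&-\int_{\Gamma_n}\|(E_{R_z\cup D}-E_{R_z})\one_A\|_2^2\,dz\\
&-\eps E[\one_AB(D\setminus Q_n)].
\end{split}
\end{equation}

\begin{lemma}
We have $\cH_n(A\cup A')+\cH_n(A\cap A')\le\cH_n(A)+\cH_n(A')$. The minimum of $\cH_n$ over all events is attained at an event $A_n$ which does not depend on the noise in $Q_n$ and has $P(A_n)\le\frac12$. One can take $A_0=\emptyset$.
\end{lemma}

\dproof
We use the standard convex relaxation of a cut function \cite{Lo}. For a random variable $\phi$ with values in $[0,1]$, let $\phi^{(z)}$ be obtained by resampling $\chi$ and the noise outside $R_z$. Then $V_z(A)=\frac12E|\one_A-\one_A^{(z)}|$, which gives the inequality. The functional
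\[
\tfrac12\int_{\Gamma_n}E|\phi-\phi^{(z)}|\,dz+E[\phi(\chi+\eps B(R\setminus Q_n))]=\int_0^1\cH_n(\{\phi>s\})\,ds
\]
is convex and continuous in $L^2(P)$. It therefore attains its minimum, and almost every level set of a minimiser minimises $\cH_n$.

By \eqref{freeze}, freezing a minimising event in $Q_n$ almost surely gives another one. Passing to the complement and changing the sign of $(B,\chi)$ preserves $\cH_n$, so we can arrange $P(A_n)\le\frac12$. Finally, if $A$ depends only on $\chi$ and $a=P(A)\le\frac12$, then $\cH_0(A)\ge2^{-N}a(1-a)-2^{-N-1}a\ge0$.
\fproof

Let $\kappa>0$ be a small number, to be fixed below. Until then, constants do not depend on $\kappa$. Put
\[
\eps_j=\eps\delta_j^{N/2-1}\le1,\qquad\theta_j=\exp(-\kappa^2/(2\eps_j^2)).
\]
A standard normal variable $X$ satisfies $E[\one_A|X|]\le sP(A)+e^{-s^2/2}$ for all $s>0$. Taking $s=\kappa/\eps_j$, we obtain for $j\ge1$
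\begin{equation}\label{gauss}
\eps E[\one_A|B(D)|]\le C\delta_j\sqrt{|D|/|Q_{j-1}|}\;(\kappa P(A)+\theta_j).
\end{equation}
For $n\ge1$ let $S_n^i=\{z\in R:z_i\le\delta_n\}$, so that $\bigcap_iS_n^i=Q_n$, and put
\[
a_n=P(A_n\setminus A_{n-1}),\qquad b_n=\sum_{i=1}^N\operatorname{Var}(E_{S_n^i}\one_{A_{n-1}}).
\]
Thus $a_n$ is the mass added at step $n$, and $b_n$ measures how much the thin slabs $S^i_n$ reveal about the previous minimiser.

\begin{lemma}\label{La}
If $P(A_{n-1})\le1/(8N)$, then $a_n\le C(b_n+\kappa a_n+\theta_n)$.
\end{lemma}

\dproof
Write $A=A_{n-1}$ and $G=A_n\setminus A$. The previous lemma and the minimality of $A_n$ give $\cH_n(A\cup G)\le\cH_n(A)$. The minimality of $A$ gives $\cH_{n-1}(A\cup G)\ge\cH_{n-1}(A)$. Subtracting and using \eqref{gauss}, we get
\begin{equation}\label{step}
\begin{split}
\int_{\Gamma_n\setminus\Gamma_{n-1}}\big(V_z(A\cup G)-V_z(A)\big)dz&\le-\eps E[\one_GB(Q_{n-1}\setminus Q_n)]\\
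&\le C\delta_n(\kappa a_n+\theta_n).
\end{split}
\end{equation}
The set $\Gamma_n\setminus\Gamma_{n-1}$ has measure at least $c\delta_n$. Divide it into $N$ parts of equal measure according to which coordinate is smallest. On the $i$th part, $R_z\subset S_n^i$, and so
\begin{align*}
V_z(A\cup G)-V_z(A)&=\|(1-E_{R_z})\one_G\|_2^2-2E[E_{R_z}\one_G\,E_{R_z}\one_A]\\
&\ge\|(1-E_{S_n^i})\one_G\|_2^2-2a_nP(A)-2\sqrt{a_nb_n}.
\end{align*}
The event $G$ does not depend on the noise in $Q_n$. Hence \eqref{proj} gives
\[
\sum_i\|(1-E_{S_n^i})\one_G\|_2^2\ge a_n(1-a_n)\ge a_n/2 .
\]
So the average of the integrand in \eqref{step} is at least
\[
\frac{a_n}{2N}-\frac{a_n}{4N}-2\sqrt{a_nb_n}\ge\frac{a_n}{8N}-8Nb_n ,
\]
and the lemma follows.
\fproof

The trivial bound $b_n\le NP(A_{n-1})$ would allow $P(A_n)$ to grow geometrically. Minimality gives a better one.

\begin{lemma}\label{Lb}
We have
\[
b_n\le C\sum_{j=1}^{n-1}2^{-(n-j)/2}\big(\kappa P(A_{n-1}\triangle A_{j-1})+\theta_j\big).
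\]
\end{lemma}

\dproof
Fix $i$, and write $A=A_{n-1}$ and $D_j=S_n^i\cap Q_j$. Since $D_0=S_n^i$ and $E_{D_{n-1}}\one_A=P(A)$,
\[
\operatorname{Var}(E_{S_n^i}\one_A)=\sum_{j=1}^{n-1}\sigma_j,\qquad\sigma_j=\|(E_{D_{j-1}}-E_{D_j})\one_A\|_2^2 .
\]
Fix $j$ and let $D=D_{j-1}$. As $A$ minimises $\cH_{n-1}$ and does not depend on the noise in $Q_{n-1}$, \eqref{freeze} gives
\begin{equation}\label{fr2}
\int_{\Gamma_{n-1}}\|(E_{R_z\cup D}-E_{R_z})\one_A\|_2^2\,dz\le-\eps E[\one_AB(D)]\le\eps E[\one_{A\triangle A_{j-1}}|B(D)|].
\end{equation}
The last step uses that $A_{j-1}$ is independent of $B(D)$.

For $k=1,\dots,N$, consider the points $z$ with $\delta_n\le z_k\le\delta_j$ and all other coordinates above $\frac12$. These sets are disjoint, lie in $\Gamma_{n-1}$, and each has measure at least $2^{-N}\delta_j$. On the $k$th set we have $R_z\subset S_j^k$. Applying the contraction $E_D$, we find there
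\[
\|(E_{R_z\cup D}-E_{R_z})\one_A\|_2\ge\|(1-E_{R_z})E_D\one_A\|_2\ge\|(1-E_{S_j^k})E_D\one_A\|_2 .
\]
By \eqref{proj}, the left side of \eqref{fr2} is therefore at least
\[
2^{-N}\delta_j\|(1-E_{Q_j})E_D\one_A\|_2^2=2^{-N}\delta_j\sigma_j .
\]
Bound the right side by \eqref{gauss}, with $|D|/|Q_{j-1}|=2^{-(n-j+1)}$, and sum over $j$ and $i$.
\fproof

\noindent Proof of Theorem \ref{T2}.\quad
Suppose that $P(A_n)\le1/(8N)$ for all $n<k$. Put $d_n=P(A_n\triangle A_{n-1})$. Then $d_n=2a_n-P(A_n)+P(A_{n-1})$, so $\sum_{n\le k}d_n\le2\sum_{n\le k}a_n$. Also $P(A_{n-1}\triangle A_{j-1})\le\sum_{l=j}^{n-1}d_l$. For each $l$, the sum of $2^{-(n-j)/2}$ over all $j\le l<n$ is bounded by a constant. Hence Lemmas \ref{La} and \ref{Lb} give
\[
\sum_{n=1}^ka_n\le C\kappa\sum_{n=1}^ka_n+C\sum_{n=1}^k\theta_n .
\]
We now fix $\kappa$ so that $C\kappa\le\frac12$. Then
\[
P(A_k)\le\sum_{n=1}^ka_n\le C_2\sum_{n=1}^k\theta_n .
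\]
By induction, $P(A_k)\le1/(8N)$ whenever $C_2\sum_{n\le k}\theta_n\le1/(8N)$. For such $k$ we insert $A_k$ in \eqref{cut}. Since $\cH(A_k)\le\inf\cH+C2^{-k}$, we obtain
\[
\Phi_\eps(0)-\Phi_\eps(y)\ge\tfrac78y-C2^{-k},\qquad y>0 .
\]

If $N=2$, then $\theta_n=e^{-\kappa^2/(2\eps^2)}$ for all $n$. For small $\eps$ we may take $k=\lfloor e^{\kappa^2/(4\eps^2)}\rfloor$, which gives the claim with $c=\kappa^2/8$.

If $N\ge3$, then $\sum_{n\ge1}\theta_n\le\sum_{n\ge1}\exp(-2^{n-1}\kappa^2/\eps^2)$, which tends to $0$ with $\eps$. For small $\eps$ we may therefore let $k\to\infty$.

Since $\Phi_\eps$ is even, the proof is complete.
\fproof

\begin{remark}\rm
For $N=2$ the example satisfies (A1) and (A2). Theorem \ref{T1} and $\Phi_\eps'(0)=0$ give the lower bound in \eqref{width}, and Theorem \ref{T2} gives the rest. By \eqref{cut} the function $\Phi_\eps$ is concave, so $|\Phi_\eps'(r)-\Phi_\eps'(0)|\ge\frac12$ at $r=\exp(-e^{c/\eps^2})$. Thus \eqref{mod} is attained up to a constant factor at this distance, for all small $\eps$. We do not claim that it is optimal as $|y-y'|\to0$ with $\eps$ fixed.
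\end{remark}

\subsection{Return to the machine learning problem}

We are back in the plane. Let $\alpha=u$, $\beta=\mathrm{Id}$ and $f=\frac12|u|^2$. Let $g$ satisfy (A1), and let $U$ be a closed ball about the origin of radius larger than $\sup|\nabla g|$.

By Jensen's inequality, $\cM$ consists of the constant controls $\bar u=\bar y-y=-\nabla g(\bar y)$, where $\bar y$ is a global minimiser of the function $F$ in \eqref{F}. In particular (A3) holds. With $h=\nabla^2g(\bar y)$ we have
\[
q_{\bar u}(v,k\one_{[\zeta,Z]})=\|v\|^2+\Big(k+\int_Rv\,dz\Big)\cdot h\Big(k+\int_Rv\,dz\Big).
\]
The minimiser in \eqref{Lam} is constant on $[\zeta,Z]$. This gives $\Lambda_{\bar u}(\zeta)=h(\mathrm{Id}+\tau h)^{-1}$, where $\tau<1$ is the area of $[\zeta,Z]$. An eigenvalue $\lambda\ge0$ of $\nabla^2F(\bar y)=\mathrm{Id}+h$ therefore contributes to $2\cS(\bar u)$ the amount
\[
\ell(\lambda)=\int_0^1\!\!\int_0^1\frac{\lambda-1}{1+sa(\lambda-1)}\,ds\,da=\int_1^\lambda\frac{\log r}{r-1}\,dr=-\mathrm{Li}_2(1-\lambda).
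\]
The function $\ell$ is strictly increasing on $[0,\infty)$, and $\ell(0)=-\pi^2/6$ is finite. Theorem \ref{T3} now gives the following.

\begin{theorem}[Selection of flat minima]
In this setting,
\[
\Phi_\eps(y)=\min F+\frac{\eps^2}2\min_{\bar y\in\operatorname{argmin}F}\operatorname{tr}\ell(\nabla^2F(\bar y))+o(\eps^2).
\]
Consider controls that are optimal up to $o(\eps^2)$. The distance from $Y(Z)$ to the set of global minimisers of $F$ with the smallest $\operatorname{tr}\ell(\nabla^2F)$ tends to $0$ in probability.
\end{theorem}

In particular, suppose that $\bar y_1,\bar y_2$ are global minimisers whose Hessians are different and satisfy $\nabla^2F(\bar y_1)\le\nabla^2F(\bar y_2)$. Then a neighbourhood of $\bar y_2$ is avoided with probability tending to one. The effect comes from the two-parameter filtration. If $u(t,x)$ were allowed to be $\cF_{(t,1)}$-measurable, the problem would reduce to the case $N=1$ of Example \ref{ex2}.

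\begin{remark}\rm
Theorem \ref{T3} also covers gradient descent with a controlled learning rate,
\[
Y(z)=y-\int_{R_z}\operatorname{diag}(u)\nabla g(Y)\,d\zeta+\eps B(z),\qquad J_\eps(y,u)=E\big[\tfrac12\|u\|^2+g(Y(Z))\big],
\]
provided that $g\in C^4$ has bounded derivatives of orders $1$ to $4$, no partial derivative of $g$ vanishes at $y$, and $U$ is a large ball about the origin. Up to normalisation this is the model of \cite{AOPT}, with one rate of either sign for each coordinate. Here $\cS$ depends on the whole trajectory, and not only on its endpoint. A single scalar rate in dimension $d\ge2$ violates the rank condition in (A3), and Theorem \ref{T3} does not cover that case.
\end{remark}

\end{document}
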